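\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Mod}{\mathcal{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\hn}[1]{\|#1\|_{\mathcal{C}^s}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[Optimal deviations speed of an averaged algorithm]{Optimal large deviations speed of the averaged stochastic approximation method for the estimation of a smooth regression function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the averaged R\'ev\'esz estimator at an interior point, for bounded responses, a design density bounded below, and smoothness $s>2$ in dimension $d$. The kernels may be signed and may change at each step. We require that the gains be deterministic and eventually bounded by one with nonnegative integral, and that the averaging weights lie between two powers of $n$. For every rate $n^{-\rho}$ of the maximal root mean squared error, up to the minimax rate, we find the order of the best large deviations speed in this class. It is polynomial in $n$ up to the threshold $\rho_*=2(s+d)/(4(s+d)+d(d+2))$, and polylogarithmic beyond it. The threshold lies strictly between the exponent of nonnegative kernels and the minimax exponent. Below it, a kernel with two bandwidths extends the moderate deviations principle stated by Slaoui. For a fixed compactly supported signed kernel in dimension one and power-law parameters, we compute the exact logarithmic asymptotics of the deviation probabilities.
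\end{abstract}

\maketitle

\section{Introduction}

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\ldots$ be i.i.d.\ in $\R^d\times\R$. Write $f$ for the density of $X$ and $r(x)=\E[Y|X=x]$. The method of R\'ev\'esz \cite{Rev77} estimates $r(0)$ by a Robbins--Monro recursion. Its averaged version, due to Mokkadem, Pelletier and Slaoui \cite{Mok09}, is
\begin{equation}\label{algo}
r_n=r_{n-1}+G_n(X_n)(Y_n-r_{n-1}),\qquad
\overline r_n=\frac1{Q_n}\sum_{k=1}^nq_kr_k,\qquad Q_n=\sum_{k=1}^nq_k .
\end{equation}
The usual gain is built from a stepsize $\gamma_n$, a bandwidth $h_n$ and a kernel $K$:
\begin{equation}\label{usual}
G_n(x)=\gamma_nh_n^{-d}K(x/h_n).
\end{equation}
More general sequences of kernels are considered in \cite[Chapter 25]{Gyo02}.

Recall that real random variables $Z_n$ satisfy a large deviations principle (LDP) with speed $\nu_n\to\infty$ and good rate function $I$ if $I$ has compact level sets, and the limit points of $\nu_n^{-1}\log\PP[Z_n\in B]$ lie between $-\inf_{B^\circ}I$ and $-\inf_{\overline B}I$ for each Borel set $B$. An LDP for $v_nZ_n$, with $v_n\to\infty$, is called a moderate deviations principle (MDP). For the Nadaraya--Watson estimator and its semi-recursive version, such results are due to Louani \cite{Lou99} and to Mokkadem, Pelletier and Thiam \cite{Mok08}.

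For $d=1$ and $K\ge0$, Slaoui \cite{Sla13} states an LDP for $\overline r_n-r(0)$ with speed $nh_n$, and an MDP with speed $nh_n/v_n^2$. When $h_n=n^{-a}$ and $q_n=n^{-q}$, the rate function of this MDP is the case $d=1$ of
\begin{equation}\label{J}
J(t)=\frac{1+ad-2q}{(1-q)^2}\,\frac{f(0)}{\Var[Y|X=0]\int K^2}\,\frac{t^2}2 .
\end{equation}
His conditions $v_n^2/(nh_n)\to0$ and $v_nh_n^2\to0$ force $v_n=o(n^{2/5})$. On the other hand, for smoothness $s>2$ the minimax rate is $n^{-s/(2s+d)}$ (Stone \cite{Sto80}). We ask how far the accuracy of \eqref{algo} can be improved, by any choice of kernels and stepsizes, before these deviation properties are lost.

Our first aim is to answer this question for bounded responses and a design density bounded below. The gains are eventually bounded by one with nonnegative integral, and the weights lie between two powers of $n$. Set
\begin{equation}\label{exponents}
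s_*=\frac{2(s+d)}{d+2},\qquad \rho_*=\frac{s_*}{2s_*+d},\qquad
\kappa=\frac{d(s-2)}{2(s+d)},\qquad \delta(\rho)=\frac1\kappa\Big(\frac\rho{\rho_*}-1\Big).
\end{equation}
Note that $2<s_*<s$. Among the algorithms whose maximal root mean squared error is $O(n^{-\rho})$, we show that the best speed has the order
\begin{equation}\label{nu}
\nu_n(\rho)=\begin{cases}
n^{1-d\rho/s_*}(\log n)^\kappa&\text{if }0<\rho\le\rho_*,\\
(\log n)^{1/\delta(\rho)}\log\log n&\text{if }\rho_*<\rho\le s/(2s+d).
\end{cases}
\end{equation}
For example, let $d=1$ and $s=4$. Then $\rho_*=10/23$ lies strictly between $2/5$ and the minimax exponent $4/9$. At the rate $n^{-10/23}$, the best speed is $n^{20/23}(\log n)^{1/5}$. At any faster polynomial rate it is polylogarithmic, and at the minimax rate it is $(\log n)^9\log\log n$.

The exponent $s_*$ has a simple origin. Negative gains make the recursion expand, so the negative part of the normalized kernel must stay essentially bounded. A bounded negative part of width $H$ can cancel the second moment of a peak of width $h$ only if $H^{d+2}\gtrsim h^2$. The remaining bias is then of order $H^{s+d}\gtrsim h^{s_*}$.

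Our second aim is to describe explicit algorithms on each side of the threshold. For any $\rho<\rho_*$, a kernel with two bandwidths gives the MDP with rate function \eqref{J} at the scale $v_n=n^\rho$. For the gain \eqref{usual} with $d=1$, power-law parameters and a compactly supported kernel taking negative values, we find the exact polylogarithmic equivalent of $\log\PP[|\overline r_n-r(0)|>t]$. It does not depend on $t$.

It is known that occasional expansions give heavy tails in stochastic approximation. Chen, Maguluri and Zubeldia \cite{Che25} give examples in which Weibull tail bounds fail, and Khodadadian and Zubeldia \cite{Kho25} do so for averaged iterates. Agrawal, Maguluri and Zubeldia \cite{Agr26} obtain upper bounds and worst-case examples with tails between the Weibull and Pareto types. We use the same mechanism, a run of expanding steps. In those works the random operator is given. Here the statistician chooses it at every step, and the point is that accuracy beyond $\rho_*$ forces the expansions, with a size that we determine. Our kernel with two bandwidths is a classical bias correction (see \cite{Sch77,Cal18}); we tune it to control its negative part.

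No result of \cite{Sla13} is used below. Its remainder terms are bounded almost surely, which does not suffice on the exponential scale. Of its LDP we retain only the speed: when $Y$ is bounded and $K\ge0$, the iterates are bounded, so the rate function cannot be finite everywhere.

\section{Assumptions and main results}

Let $\X=[-\frac12,\frac12]^d$, and let $\hn\cdot$ be the usual H\"older norm of order $s>2$ on $\X$. Fix $0<f_0\le1\le M$. The model $\Mod$ consists of the laws of $(X,Y)$ on $\X\times[-1,1]$ such that
\[
f\ge f_0,\qquad \hn f\le M,\qquad \hn r\le M .
\]
A law is \emph{nondegenerate} if $\Var[Y|X]\ge\sigma^2$ a.s.\ for some $\sigma>0$. The uniform law on $\X\times[-1,1]$ is denoted by $\PP_0$. An algorithm is given by \eqref{algo}, with deterministic $r_0\in[-1,1]$, $(G_n)$ and $(q_n)$, subject to the following assumptions.
\begin{itemize}
\item[(A1)] Each $G_n$ is a bounded Borel function on $\X$. There is $n_0$ such that $|G_n|\le1$ and $\int_\X G_n\ge0$ for $n\ge n_0$.
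\item[(A2)] $q_n>0$ and $|\log q_n|=O(\log n)$.
\end{itemize}
The algorithms of \cite{Sla13} satisfy both.

\begin{definition}
An algorithm has \emph{rate} $\rho$ if $\sup_{\Mod}\E(\overline r_n-r(0))^2=O(n^{-2\rho})$. It has \emph{speed} $(\nu_n)$ if, for every $t>0$,
\[
\limsup_{n\to\infty}\nu_n^{-1}\log\sup_{\Mod}\PP[|\overline r_n-r(0)|>t]<0 .
\]
\end{definition}

\subsection{Optimal speed for a given rate}

\begin{theorem}[Lower bound]\label{th:lower}
Let an algorithm satisfy (A1)--(A2) and have rate $\rho\in\,]0,s/(2s+d)]$. There is $C<\infty$ such that the following holds.
\begin{enumerate}
\item[(i)] If $\rho\le\rho_*$, then for infinitely many $n$,
\[
\PP_0[|\overline r_n-r(0)|>1/20]\ge e^{-C\nu_n(\rho)} .
\]
\item[(ii)] If $\rho>\rho_*$, then for every nondegenerate $\PP\in\Mod$ and all large $n$,
\[
\PP[|\overline r_n-r(0)|>n]\ge e^{-C\nu_n(\rho)} .
\]
\end{enumerate}
In particular, the algorithm has no speed $(\nu_n)$ with $\nu_n/\nu_n(\rho)\to\infty$.
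\end{theorem}

\begin{theorem}[The bound is attained]\label{th:upper}
For every $\rho\in\,]0,s/(2s+d)]$, there is an algorithm satisfying (A1), with $q_n\equiv1$, that has rate $\rho$ and speed $(\nu_n(\rho))$.
\end{theorem}

\noindent\textbf{Comment.} The deviation in (ii) tends to infinity. So, for $\rho>\rho_*$, no LDP or MDP with polynomial speed and good rate function holds at any nondegenerate law. The obstruction is specific to the method \eqref{algo}. By Bernstein's inequality, a Nadaraya--Watson estimator with a higher order kernel and a denominator truncated at $f_0/2$ has the minimax rate and the speed $n^{2s/(2s+d)}$. Theorem~\ref{th:lower} makes no claim about projected iterates, gains that depend on past data, or averages that discard the first iterates.

\subsection{Pointwise MDP below the threshold}

Let $K\ge0$ be bounded and supported in the unit ball, with $\int K=1$ and $\int zK(z)dz=0$. For each multi-index $\mathbf j$ with $|\mathbf j|<s$, let $\psi_{\mathbf j}$ be a polynomial times the indicator of the unit ball, such that $\int z^{\mathbf i}\psi_{\mathbf j}(z)dz=\one_{\mathbf i=\mathbf j}$ for $|\mathbf i|<s$. For $0<h\le H$, set
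\begin{equation}\label{twoband}
K_{h,H}(x)=\frac1{h^d}K\Big(\frac xh\Big)-\frac1{H^d}\sum_{2\le|\mathbf j|<s}\Big(\frac hH\Big)^{|\mathbf j|}\psi_{\mathbf j}\Big(\frac xH\Big)\int z^{\mathbf j}K(z)dz .
\end{equation}
We make the following assumptions.
\begin{itemize}
\item[(M1)] $G_n=\gamma n^{-\alpha}K_{h_n,H_n}$, $h_n=n^{-a}$, $H_n=n^{-b}$ and $q_n=n^{-q}$, where $\gamma>0$,
\[
q\le ad<\alpha<1,\qquad 0<(d+2)b<2a-(1-\alpha),
\]
and $\beta:=2a+(s-2)b<1-q$.
\item[(M2)] $\PP\in\Mod$, and $x\mapsto\Var[Y|X=x]$ is continuous and positive at $0$.
\item[(M3)] $v_n\to\infty$, $v_n^2/(nh_n^d)\to0$ and $v_nh_n^2H_n^{s-2}\to0$.
\end{itemize}

\begin{theorem}[Pointwise MDP]\label{th:mdp}
Under (M1), the algorithm has rate $\min\{\beta,(1-ad)/2\}$ and speed $(nh_n^d)$. Under (M1)--(M3), the sequence $v_n(\overline r_n-r(0))$ satisfies an LDP with speed $(nh_n^d/v_n^2)$ and the good rate function \eqref{J}.
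\end{theorem}

Take $a=1/(2s_*+d)$, the variance minimizing value $q=ad$, $b$ slightly below $2a/(d+2)$, and $\alpha$ close enough to $1$. Then $\beta$ is arbitrarily close to $\rho_*=(1-ad)/2$. Hence any scale $v_n=n^\rho$ with $0<\rho<\rho_*$ can be reached.

\subsection{Pointwise large deviations for a fixed signed kernel}

The last result shows what happens in \cite{Sla13} if the nonnegativity of $K$ is dropped. We write $u^\pm=\max(\pm u,0)$.

\begin{theorem}[Exact asymptotics]\label{th:fixed}
Let $d=1$, and let $K$ be continuous and compactly supported, with $\int K=1$ and $\|K^-\|_\infty>0$. Use the gain \eqref{usual} with $\gamma_n=\gamma n^{-\alpha}$, $h_n=n^{-a}$ and $q_n=n^{-q}$, where $\gamma>0$, $3/4<\alpha<1$, $1-\alpha<a<(4\alpha-3)/2$ and $q\le a$. Set $\delta=1+a-\alpha$. For every nondegenerate $\PP\in\Mod$ and every $t>0$,
\[
\lim_{n\to\infty}\frac{\log\PP[|\overline r_n-r(0)|>t]}{(\log n)^{1/\delta}\log\log n}
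=-\frac a\delta\left(\frac{\delta(1-q)}{\gamma\|K^-\|_\infty}\right)^{1/\delta}.
\]
\end{theorem}

\section{Proofs}

The positive constants $c,C$ may change from line to line. They do not depend on the time indices, and in the bounds on rates and speeds they are uniform over $\Mod$. Norms are taken on $\X$, $|S|$ is the Lebesgue measure of $S$, and $\F_k$ is generated by the first $k$ observations.

We use two expansions of $\overline r_n$. With $\Pi_{k,j}=\prod_{i=k+1}^j(1-G_i(X_i))$, the first is
\begin{equation}\label{linear}
\overline r_n=W_{0,n}r_0+\sum_{k=1}^nW_{k,n}Y_k,\qquad
W_{k,n}=\frac{G_k(X_k)}{Q_n}\sum_{j=k}^nq_j\Pi_{k,j}\quad(k\ge1),
\end{equation}
where $W_{0,n}$ also depends only on the $X_i$. For the second, set
\begin{gather*}
e_k=r_k-r(0),\qquad g_k=\E G_k(X),\qquad B_k=\E[G_k(X)(Y-r(0))],\\
\pi_{k,j}=\prod_{i=k+1}^j(1-g_i),\qquad c_{k,n}=\frac1{Q_n}\sum_{j=k\vee1}^nq_j\pi_{k,j},
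\end{gather*}
and $D_k=e_k-\E[e_k|\F_{k-1}]$. Then $e_k=(1-g_k)e_{k-1}+B_k+D_k$, so that
\begin{equation}\label{mart}
\overline r_n-r(0)=c_{0,n}e_0+\sum_{k=1}^nc_{k,n}(B_k+D_k).
\end{equation}
The martingale differences satisfy
\begin{equation}\label{D}
|D_k|\le2\|G_k\|_\infty(1+|r_{k-1}|),\qquad \E[D_k^2|\F_{k-1}]\le M\|G_k\|_2^2(1+|r_{k-1}|)^2 .
\end{equation}
Expanding the square gives
\[
\E[e_k^2|\F_{k-1}]\le(1-2g_k)e_{k-1}^2+2B_ke_{k-1}+M\|G_k\|_2^2(8+2e_{k-1}^2).
\]
Hence, whenever $0<4M\|G_k\|_2^2\le g_k$,
\begin{equation}\label{second}
\E[e_k^2|\F_{k-1}]\le(1-g_k)e_{k-1}^2+2B_k^2/g_k+8M\|G_k\|_2^2 .
\end{equation}
If $G_k\le1$, treating the two signs of $G_k(X_k)$ separately gives
\begin{equation}\label{growth}
1+(|r_k|\vee1)\le\big(1+(|r_{k-1}|\vee1)\big)\exp\big(G_k^-(X_k)\big).
\end{equation}
We also use Freedman's inequality \cite{Fre75}. If $S$ is a sum of martingale differences bounded by $u$, whose conditional variances add up to at most $V$, then
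\begin{equation}\label{freedman}
\PP[|S|\ge t]\le2\exp\big(-t^2/(2V+2ut)\big).
\end{equation}

For a Borel function $\phi$ with $|\phi|\le1/3$, let $\PP_\phi$ be the law with density $(1+3\phi(x)y)/2$ on $\X\times[-1,1]$. Its design is uniform and its regression function is $\phi$. Define the \emph{equivalent kernel}
\[
L_n=\sum_{k=1}^nc_{k,n}G_k ,
\]
where the $c_{k,n}$ are computed for the uniform design. Taking expectations in \eqref{linear} gives
\begin{equation}\label{shift}
\E_\phi\overline r_n-\E_0\overline r_n=\int L_n\phi .
\end{equation}
Theorem~\ref{th:lower} rests on two propositions. The first says that an accurate kernel that is almost bounded below must be concentrated. The second says that an equivalent kernel with a large negative part allows the algorithm to explode.

\begin{prop}[Kernels bounded below]\label{pr:kernel}
There are $c_1,C_1>0$, depending only on $s$ and $d$, with the following property. Let $0<\varepsilon\le1$ and $1\le A\le c_1\varepsilon^{-d/s}$. Let $L\in L^1(\X)$ satisfy $\int(L+A)^-\le\varepsilon$ and
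\begin{equation}\label{accurate}
\Big|\int L\phi-\phi(0)\Big|\le\varepsilon\hn\phi\quad\text{for all }\phi\in\mathcal C^s .
\end{equation}
Then $\int_SL\ge1/4$ for some Borel set $S\subset\X$ with $|S|\le C_1\varepsilon^{d/s_*}A^\kappa$.
\end{prop}

\begin{prop}[Explosions]\label{pr:explode}
Under (A1)--(A2), there are $C_2\ge1$ and $N_0$ with the following property. Suppose that $N_0\le N\le n$, $\|L_N\|_2^2\le N$ and
\begin{equation}\label{negative}
\int(L_N+C_2\log n)^->1/N .
\end{equation}
If $\PP\in\Mod$, $\Var[Y|X]\ge\sigma^2>0$ a.s.\ and $n\ge2/\sigma$, then
\[
\PP[|\overline r_n-r(0)|>n]\ge\frac{\sigma^2}{12}\big(f_0N^{-4}\big)^N .
\]
\end{prop}

For the upper bounds, call an algorithm \emph{regular} if $q_k=k^{-q}$ and $G_k=\gamma_kK_k$ with $\gamma_k=\gamma k^{-\alpha}$, and the following conditions hold. First, $a,\gamma>0$, $q\le ad<\alpha\le1$, and $\gamma\ge4(1-q)/f_0$ if $\alpha=1$. Second, for some $\beta\in\,]0,1-q[$ and all $\phi\in\mathcal C^s$,
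\[
\|K_k\|_\infty\le Ck^{ad},\qquad\|K_k\|_1\le C,\qquad
\Big|\int K_k\phi-\phi(0)\Big|\le Ck^{-\beta}\hn\phi .
\]
For such an algorithm we write $w_n=n^{1-ad}$.

\begin{prop}[Bias and variance]\label{pr:regular}
A regular algorithm has bias $O(n^{-\beta})$ and variance $O(1/w_n)$, uniformly over $\Mod$. Moreover $|c_{0,n}|\le C/Q_n$ and, for $1\le k\le n$,
\begin{equation}\label{coef}
|c_{k,n}|\gamma_k\le\frac{Cq_k}{Q_n},\qquad |c_{k,n}|\,\|G_k\|_\infty\le\frac C{w_n},\qquad
\sum_{j=1}^nc_{j,n}^2\|G_j\|_2^2\le\frac C{w_n}.
\end{equation}
If $\alpha<1$ and $\eta>0$, then $c_{k,n}\gamma_kQ_n/q_k\to1/f(0)$ uniformly in $\eta n\le k\le(1-\eta)n$.
\end{prop}

\begin{prop}[Polylogarithmic upper bound]\label{pr:polylog}
Consider a regular algorithm such that $|\{G_k\ne0\}|\le Ck^{-\omega}$ and $\|G_k^-\|_\infty\le\theta k^{\delta-1}$ for large $k$. Suppose that $\omega,\theta>0$, $0<\delta<1$ and $1-\alpha<\delta(\alpha-ad)$. Then, for every $t>0$,
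\[
\limsup_{n\to\infty}\frac{\log\sup_\Mod\PP[|\overline r_n-r(0)|>t]}{(\log n)^{1/\delta}\log\log n}
\le-\frac\omega\delta\Big(\frac{\delta(1-q)}\theta\Big)^{1/\delta}.
\]
\end{prop}

Sections~\ref{s:kernel}--\ref{s:lower} prove the lower bound. Propositions~\ref{pr:regular} and~\ref{pr:polylog} are proved in Sections~\ref{s:regular} and~\ref{s:polylog}, and the other three theorems in Sections~\ref{s:upper}--\ref{s:fixed}.

\subsection{Proof of Proposition~\ref{pr:kernel}}\label{s:kernel}

We localize the test function $|x|^2$, which Korovkin \cite{Kor60} used for positive operators. Let $\chi$ be smooth, with $\one_{|x|\le1}\le\chi\le\one_{|x|\le2}$. Put $H=(\varepsilon/A)^{1/(s+d)}\le1$. Then $\varepsilon H^{-s}\le c_1^{s/(s+d)}$. For $c_1$ small, \eqref{accurate} applied to $\chi(\cdot/H)$ gives
\[
\int_{|x|\le2H}L^+\ge1-C\varepsilon H^{-s}\ge\frac12 .
\]
Next let $\phi(x)=|x|^2\chi(x/(2H))$, so that $\hn\phi\le CH^{2-s}$. Since $L^-\le A+(L+A)^-$ and $AH^{d+2}=\varepsilon H^{2-s}$,
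\begin{align*}
\int_{|x|\le2H}|x|^2L^+&\le\int L\phi+\int L^-\phi\\
&\le C\big(\varepsilon H^{2-s}+AH^{d+2}+\varepsilon H^2\big)\le C'\varepsilon H^{2-s}.
\end{align*}
Let $S=\{x\in\X:L(x)>0,\ |x|^2\le4C'\varepsilon H^{2-s}\}$. Markov's inequality gives $\int_SL\ge1/4$. Finally $|S|\le C(\varepsilon H^{2-s})^{d/2}=C\varepsilon^{d/s_*}A^\kappa$. \qed

\subsection{Proof of Proposition~\ref{pr:explode}}\label{s:explode}

In this proof $g_k$, $\pi_{k,j}$ and $c_{k,N}$ refer to the uniform design. Thus $g_k=\int G_k\in[0,1]$ and $c_{k,N}\ge0$ for $k\ge n_0$. Let $p=N^{-4}$. For $n_0\le k\le N$, choose a quantile $\mu_k\in[-1,1]$ with
\[
|\{G_k<\mu_k\}|\le p\le|\{G_k\le\mu_k\}| .
\]
Since $G_k\ge\mu_k-2\cdot\one_{G_k<\mu_k}$, we have $\mu_k^+\le g_k+2p$. Let $T$ be the maximum of $\sum_{k\in I}\mu_k^-$ over the integer intervals $I\subset[n_0,N]$, possibly empty, such that $\sum_{k\in I}g_k\le1/2$.

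\smallskip\noindent\emph{Step 1: $T$ is large.}
Fix $j\le N$. Group the indices $k\in[n_0,j]$ according to the value $l$ of $\lfloor2\sum_{i=k+1}^jg_i\rfloor$. Each group is an interval, and without its first element it is admissible in the definition of $T$. On this group $\pi_{k,j}\le e^{-l/2}$. Therefore
\[
\sum_{k=n_0}^j\pi_{k,j}\mu_k^-\le(T+1)\sum_{l\ge0}e^{-l/2}\le3(T+1).
\]
Averaging over $j$ gives $\sum_{k=n_0}^Nc_{k,N}\mu_k^-\le3(T+1)$. The terms of $L_N$ with $k<n_0$ are bounded uniformly in $N$. So $L_N\ge-3T-C$ outside the set $E=\bigcup_k\{G_k<\mu_k\}$. Also $\int_E|L_N|\le\|L_N\|_2(Np)^{1/2}\le1/N$. Hence $\int(L_N+3T+C)^-\le1/N$, and \eqref{negative} implies
\begin{equation}\label{Tlarge}
3T+C>C_2\log n ,
\end{equation}
where $C$ does not depend on $C_2$.

\smallskip\noindent\emph{Step 2: one observation gets a large weight.}
For $C_2$ large, $T>2$. Take an interval attaining $T$, and remove its initial indices as long as $\mu_k^-<1/N$. This leaves an interval $[i,j]$ with
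\[
\mu_i\le-\frac1N,\qquad\sum_{k=i+1}^j\mu_k^-\ge T-2,\qquad\sum_{k=i+1}^j\mu_k^+\le\frac12+2Np\le\frac34 .
\]
The event $\Omega=\{G_k(X_k)\le\mu_k\text{ for }i\le k\le j\}$ has $\PP[\Omega]\ge(f_0p)^N$. Since $1+u\ge2^u$ on $[0,1]$, on $\Omega$ we have
\[
\Pi_{i,j}\ge\prod_{k=i+1}^j(1-\mu_k^+)(1+\mu_k^-)\ge2^{T-4}.
\]
All the products $\Pi_{i,l}$ are nonnegative by (A1), and $q_j/Q_n\ge n^{-C}$ by (A2). For $C_2$ large, \eqref{linear} and \eqref{Tlarge} then give, on $\Omega$,
\[
|W_{i,n}|\ge\frac{2^{T-4}q_j}{NQ_n}\ge n^2 .
\]

\smallskip\noindent\emph{Step 3: conclusion.}
Condition on all the observations except $Y_i$. On $\Omega$, we have $\overline r_n-r(0)=W_{i,n}(Y_i-y)$, where $y$ is now fixed. For every $y\in\R$,
\begin{equation}\label{anti}
\PP[|Y_i-y|>\sigma/2\mid X_i]\ge\sigma^2/12 .
\end{equation}
This is clear if $|y|>2$. If $|y|\le2$, it follows from $\E[(Y_i-y)^2|X_i]\ge\sigma^2$ and $|Y_i-y|\le3$. As $n^2\sigma/2\ge n$, the proposition follows. \qed

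\subsection{Proof of Theorem~\ref{th:lower}}\label{s:lower}

Choose $\varepsilon_N=C_0N^{-\rho}$ such that the root mean squared error at time $N$ is at most $\varepsilon_N/6$ on $\Mod$. Since $\PP_\phi\in\Mod$ when $\hn\phi\le1/3$, \eqref{shift} shows that $L_N$ satisfies \eqref{accurate} with $\varepsilon=\varepsilon_N$.

Under $\PP_0$, the $Y_k$ are centered, have variance $1/3$, and are independent of the design. Also $\E_0[W_{k,N}|X_k]=c_{k,N}G_k(X_k)$. The Jensen and Cauchy--Schwarz inequalities give
\[
3\E_0\overline r_N^2\ge\sum_{k=1}^N\E_0W_{k,N}^2\ge\sum_{k=1}^Nc_{k,N}^2\|G_k\|_2^2\ge\frac{\|L_N\|_2^2}N .
\]
So, for $N$ large, $\|L_N\|_2^2\le N\varepsilon_N^2\le N$ and $1/N\le\varepsilon_N$.

\smallskip\noindent\textbf{First case: $\rho>\rho_*$.}
Write $\delta=\delta(\rho)$. We have $\delta\le d\rho/s$, because both sides are affine in $\rho$, they agree at $\rho=s/(2s+d)$, and $\delta(0)<0$. Let
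\[
N=\lceil(C_3\log n)^{1/\delta}\rceil,\qquad A=C_2\log n\le(C_2/C_3)N^\delta .
\]
For $C_3$ large, $A\le c_1\varepsilon_N^{-d/s}$. Suppose that \eqref{negative} fails. Then Proposition~\ref{pr:kernel} applies to $L_N$. Since $1-2\rho-d\rho/s_*=-\kappa\delta$,
\[
\frac1{16}\le\|L_N\|_2^2\,|S|\le C_1N\varepsilon_N^{2+d/s_*}A^\kappa\le C(C_2/C_3)^\kappa .
\]
This is impossible if $C_3$ is large enough. Hence \eqref{negative} holds for all large $n$. As $N\log N=O(\nu_n(\rho))$, Proposition~\ref{pr:explode} gives (ii).

\smallskip\noindent\textbf{Second case: $\rho\le\rho_*$.}
Let $N$ be large and $n=N^{\lceil1/\rho_*\rceil}$. We prove the inequality of (i) at one of the times $N$ and $n$. If \eqref{negative} holds, Proposition~\ref{pr:explode} gives it at time $n$, since $\nu_n(\rho)\ge n^{2\rho_*}\ge N^2$.

Otherwise, apply Proposition~\ref{pr:kernel} with $A=C_2\log n=O(\log N)$. We obtain a set $S$ with $\int_SL_N\ge1/4$ and $N|S|\le C\nu_N(\rho)$. Let $\phi=\one_S/3$. By \eqref{shift}, $\E_\phi\overline r_N\ge1/12-\varepsilon_N$. The likelihood ratio $\mathcal L=\prod_{k\le N}(1+\one_S(X_k)Y_k)$ satisfies $\E_0\mathcal L^4\le e^{15N|S|}$. By H\"older's inequality,
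\[
\frac1{12}-\varepsilon_N\le\frac1{20}+(\E_0\overline r_N^2)^{1/2}(\E_0\mathcal L^4)^{1/4}\,\PP_0[\overline r_N>1/20]^{1/4}.
\]
Thus $\PP_0[\overline r_N>1/20]\ge ce^{-15N|S|}$, which gives the inequality at time $N$. \qed

\subsection{Proof of Proposition~\ref{pr:regular}}\label{s:regular}

Uniformly over $\Mod$,
\begin{equation}\label{basic}
g_k=\gamma_k(f(0)+o(1)),\qquad|B_k|\le C\gamma_kk^{-\beta},\qquad\|G_k\|_2^2\le C\gamma_kk^{ad-\alpha}.
\end{equation}
Let $u_j=q_j/\gamma_j$, and define $\lambda_j$ by $q_j\lambda_j=g_{j+1}u_{j+1}-(u_{j+1}-u_j)$. Then $\lambda_j\ge f_0/2$ for large $j$, and $\lambda_j\to f(0)$ if $\alpha<1$. Telescoping gives
\[
\sum_{j=k}^nq_j\pi_{k,j}\lambda_j=u_k-\pi_{k,n+1}u_{n+1}.
\]
This proves the first bound of \eqref{coef} for large $k$. For the finitely many other $k$, including $0$, it follows that $|c_{k,n}|\le C/Q_n$. If $\alpha<1$ and $\eta n\le k\le(1-\eta)n$, then $\pi_{k,n+1}\le\exp(-c\eta n^{1-\alpha})$, and the identity gives the stated limit.

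The second bound of \eqref{coef} follows from the first, because $q\le ad$. The third follows from the second, since $\|G_j\|_2^2\le\|G_j\|_\infty\|G_j\|_1$ and $\sum_j|c_{j,n}|\|G_j\|_1\le C$.

The bias in \eqref{mart} is at most $CQ_n^{-1}(1+\sum_{k\le n}q_kk^{-\beta})\le Cn^{-\beta}$. By \eqref{second} and \eqref{basic}, $\sup_k\E e_k^2\le C$. So the variance is at most $C/w_n$, by \eqref{D} and \eqref{coef}. \qed

\subsection{Proof of Proposition~\ref{pr:polylog}}\label{s:polylog}

Fix $\eta\in\,]0,1-q[$, and choose $\tau$ such that $\tau(\alpha-ad)>1$ and $\tau(1-\alpha)<\delta$. Set
\[
N=\Big\lfloor\Big(\frac{\delta(1-q-\eta)\log n}\theta\Big)^{1/\delta}\Big\rfloor,\qquad m=\lceil N^\tau\rceil,\qquad z=m^{\alpha-ad}.
\]
Both $z$ and $w_n$ are of larger order than $N\log N+\log n$. It suffices to show that
\begin{equation}\label{goal}
\PP[|\overline r_n-r(0)|>t]\le e^{-\omega N\log N+O(N)}+4ne^{-cz}+2e^{-cw_n},
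\end{equation}
and then to let $\eta\to0$.

\smallskip\noindent\emph{Step 1: the first $m$ iterates.}
Let $k_1$ be a fixed index from which the hypotheses hold and $|G_k|\le1$. Put
\[
Z=\sum_{k=k_1}^mG_k^-(X_k),\qquad\lambda=\frac\omega\theta N^{1-\delta}\log N,\qquad x_k=\omega(N/k)^{1-\delta}\log N .
\]
Then $\lambda G_k^-\le x_k$, so $\E e^{\lambda G_k^-(X)}\le1+Ck^{-\omega}e^{x_k}$. This is at most $Ck^{-\omega}e^{x_k}$ for $k\le N$, and at most $C$ for $k>N$. For $k>RN$, where $R>1$ is fixed, we use instead
\[
\log\E e^{\lambda G_k^-(X)}\le\lambda e^{x_k}\E G_k^-(X)\le C\lambda N^{\omega R^{\delta-1}}\gamma_k .
\]
We have $\sum_{k\le m}\gamma_k\le Cm^{1-\alpha}\log m$ and $1-\delta+\tau(1-\alpha)<1$. So these last terms add up to $o(N)$ if $R$ is large. Since $\sum_{k\le N}x_k\le\lambda\theta N^\delta/\delta$, Chernoff's bound yields
\[
\PP[Z>\theta N^\delta/\delta]\le e^{-\omega N\log N+O(N)} .
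\]
Outside this event, \eqref{growth} gives $\max_{k\le m}|e_k|\le Cn^{1-q-\eta}$.

\smallskip\noindent\emph{Step 2: their influence on the later iterates.}
For $k\ge m$ write $e_k=\Pi_{m,k}e_m+\tilde e_k$, where $\tilde e_k$ is the error of the recursion started from $r(0)$ at time $m$. Let $\Gamma_k=\sum_{i=m+1}^kg_i$. The sum $\sum_{i=m+1}^kG_i(X_i)$ has mean $\Gamma_k$, terms bounded by $C/z$, and variance at most $C\Gamma_k/z$. Apply \eqref{freedman} with the deviation $1+\Gamma_k/2$. Outside an event of probability $2ne^{-cz}$, we get
\[
0\le\Pi_{m,k}\le e^{1-\Gamma_k/2}\le C(m/k)^{1-q}\qquad(m\le k\le n),
\]
where we used $g_i\ge2(1-q)/i$ for large $i$. Together with Step~1, this gives
\[
\Big|\overline r_n-r(0)-\frac1{Q_n}\sum_{k=m+1}^nq_k\tilde e_k\Big|\le Cm^{1-q}n^{-\eta}\log n=o(1).
\]

\smallskip\noindent\emph{Step 3: the restarted recursion.}
We use a truncation that plays the role of the projection in \cite{Agr26}. Let $\tilde D_i$ be the martingale differences of $\tilde e$, and put $\hat D_i=\tilde D_i\one_{|\tilde e_{i-1}|\le1}$. We have
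\[
\tilde e_k=\sum_{i=m+1}^k\pi_{i,k}(B_i+\tilde D_i),\qquad\sum_{i=m+1}^k\pi_{i,k}g_i\le1 .
\]
By \eqref{basic}, the $B_i$ contribute $O(m^{-\beta})$. By \eqref{D}, inequality \eqref{freedman} applies to $\sum_i\pi_{i,k}\hat D_i$ with $u,V\le C/z$. So, outside an event of probability $2ne^{-cz}$, these sums are at most $1/2$ in absolute value for all $k\le n$. By induction, we then have $|\tilde e_k|\le1$ and $\tilde D_k=\hat D_k$ for all $m<k\le n$. In that case
\[
\frac1{Q_n}\sum_{k=m+1}^nq_k\tilde e_k=\sum_{i=m+1}^nc_{i,n}\hat D_i+O(n^{-\beta}).
\]
By \eqref{coef} and \eqref{freedman}, the last sum exceeds $t/2$ in absolute value with probability at most $2e^{-cw_n}$. This proves \eqref{goal}. \qed

\subsection{Proof of Theorem~\ref{th:upper}}\label{s:upper}

Let $h\le H\le1/2$. The kernel \eqref{twoband} is supported in $\{|x|\le H\}$ and has integral one. Its moments of orders $0<|\mathbf j|<s$ vanish, and $\int|x|^s|K_{h,H}|\le Ch^2H^{s-2}$. The definition and Taylor's formula therefore give
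\begin{equation}\label{Kprop}
\begin{gathered}
\|K_{h,H}\|_\infty\le Ch^{-d},\qquad\|K_{h,H}\|_1\le C,\qquad K_{h,H}\ge-Ch^2H^{-d-2},\\
\Big|\int K_{h,H}\phi-\phi(0)\Big|\le Ch^2H^{s-2}\hn\phi .
\end{gathered}
\end{equation}
Take $q_k\equiv1$ and $\gamma=4/f_0$.

\smallskip\noindent\textbf{First case: $\rho>\rho_*$.}
Let $a=(1-2\rho)/d$ and $b=(\rho-2a)/(s-2)$. The range of $\rho$ means that $as_*<\rho\le as$, so $0<b\le a$. Take $G_k=(\gamma/k)K_{k^{-a},k^{-b}}$. This algorithm is regular, with $\alpha=1$, $\beta=\rho$ and $w_n=n^{2\rho}$. It has rate $\rho$ by Proposition~\ref{pr:regular}. Moreover
\[
(d+2)b-2a=\frac{2(s+d)}{s-2}\Big(\frac\rho{s_*}-a\Big)=\delta(\rho)\in\,]0,1[ .
\]
So Proposition~\ref{pr:polylog} applies with $\delta=\delta(\rho)$ and $\omega=bd$, and gives the speed.

\smallskip\noindent\textbf{Second case: $\rho\le\rho_*$.}
Write $\nu_n=\nu_n(\rho)$, so that $\nu_n\ge n^{2\rho}$ for $n\ge3$. To gain the factor $(\log n)^\kappa$, we restart the recursion at dyadic times. Let $\zeta=\rho/(2s+2d)$ and $\xi=d\rho/(2s_*)$. The constants $\eta,R>0$ are chosen below. For each power of two $m$, set
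\begin{gather*}
A=\eta\log m,\qquad H=(m^{-\rho}/A)^{1/(s+d)},\qquad h=(AH^{d+2})^{1/2},\\
H_i=H(m/i)^\zeta,\qquad i_0=Rh^{-d}.
\end{gather*}
Then $h^2H^{s-2}=m^{-\rho}$ and $mh^d=\eta^\kappa\nu_m$. For large $m$, $h\le H_i\le m^{-\zeta}$ when $1\le i<m$. Fix a large power of two $m_0$, put $G_k=0$ for $k<m_0$, and for $m\ge m_0$ put
\[
G_m\equiv1,\qquad G_{m+i}=\frac\gamma{i+i_0}K_{h,H_i}\quad(1\le i<m).
\]
By \eqref{Kprop}, we can choose $R$ and $m_0$ so that, for $1\le i<m$,
\[
|G_{m+i}|\le1,\qquad g_{m+i}\ge\frac2{i+i_0},\qquad4M\|G_{m+i}\|_2^2\le g_{m+i}.
\]
In particular (A1) holds.

\smallskip\noindent\emph{Rate.}
Since $r_m=Y_m$, \eqref{second} gives $\sup_k\E e_k^2\le C$. Within a block we have $\pi_{m+i,m+l}\le((i+1+i_0)/(l+1+i_0))^2$, and $\pi_{k,j}=0$ if $j$ lies in a later block than $k$. Hence $0\le c_{m+i,n}\le C(i+i_0)/n$ for $0\le i<m$, and $c_{0,n}\le m_0/n$. It follows that
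\begin{equation}\label{coef2}
c_{k,n}\|G_k\|_\infty\le\frac C{\nu_n},\qquad\sum_{k\le n}c_{k,n}\|G_k\|_1\le C,\qquad\sum_{k\le n}c_{k,n}^2\|G_k\|_2^2\le\frac C{\nu_n}.
\end{equation}
The contribution of the block $[m,2m[$ to $\sum_kc_{k,n}|B_k|$ is at most
\[
\frac Cn\Big(i_0+\sum_{1\le i<m}m^{-\rho}(m/i)^{\zeta(s-2)}\Big)\le\frac{Cm^{1-\rho}}n .
\]
So the bias is $O(n^{-\rho})$ and the variance is $O(1/\nu_n)$. The algorithm has rate $\rho$.

\smallskip\noindent\emph{Speed.}
Let $Z_m=\sum_{1\le i<m}G_{m+i}^-(X_{m+i})$. By \eqref{growth}, $|r_k|\le2e^{Z_m}$ on the block $[m,2m[$. By \eqref{Kprop},
\[
\|G_{m+i}^-\|_\infty\le CA\,i^{-1}(i/m)^{\zeta(d+2)},
\]
with $C$ independent of $\eta$ and $R$. We can thus choose $\eta$ so that $Z_m\le\xi\log m$ surely. The blocks with $m\le n^{1-\xi}$ then contribute $O(n^{-\xi^2})$ to $\overline r_n-r(0)$.

Consider a block with $n^{1-\xi}<m\le n$, for $n$ large. The indices $i\le m(\log m)^{-2/\zeta}$ contribute at most $1$ to $Z_m$. The other terms are nonnegative and at most $(\log m)^C/m$, and their total mean is at most $CAm^{-\zeta d}\le1$. By \eqref{freedman},
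\[
\PP[Z_m>3]\le2\exp\big(-cm/(\log m)^C\big)\le e^{-\nu_n}/n ,
\]
because $\nu_n=n^{1-2\xi}(\log n)^\kappa$. Let $m_1$ be the first power of two above $n^{1-\xi}$. With probability at least $1-e^{-\nu_n}$, we have $|r_k|\le2e^3$ for $m_1\le k\le n$. In that case
\[
\frac1n\sum_{k=m_1}^ne_k=c_{m_1,n}e_{m_1}+\sum_{k=m_1+1}^nc_{k,n}\big(B_k+D_k\one_{|r_{k-1}|\le2e^3}\big).
\]
The first term and the sum of the terms $c_{k,n}B_k$ are $o(1)$. By \eqref{D}, \eqref{coef2} and \eqref{freedman}, the martingale term exceeds $t/2$ in absolute value with probability at most $2e^{-c\nu_n}$. \qed

\subsection{Proof of Theorem~\ref{th:mdp}}\label{s:mdp}

Under (M1) we have $b<a$, and the algorithm is regular by \eqref{Kprop}. Moreover
\[
\sum_k\|G_k^-\|_\infty\le C\sum_kk^{(d+2)b-2a-\alpha}<\infty ,
\]
so $\sup_k|r_k|\le C$ by \eqref{growth}. The rate and the speed now follow from Proposition~\ref{pr:regular}, \eqref{D} and \eqref{freedman}.

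Under (M3) the bias is $o(1/v_n)$, so it remains to prove the MDP for $\Psi_n=\sum_kc_{k,n}D_k$. We follow the standard route for martingales with bounded jumps (see \cite{Dem96}). Let $V_n=w_n\sum_kc_{k,n}^2\E[D_k^2|\F_{k-1}]$, which is bounded by a constant. Define $\Sigma$ by $J(t)=t^2/(2\Sigma)$.

Since $h_k/H_k\to0$, we have $h_k^d\|K_{h_k,H_k}\|_2^2\to\int K^2$. By (M2),
\[
\E[D_k^2|\F_{k-1}]=\gamma_k^2k^{ad}\Big(f(0)\big(\Var[Y|X=0]+e_{k-1}^2\big)\int K^2+o(1)\Big),
\]
with a deterministic bound on the $o(1)$. By Proposition~\ref{pr:regular}, the numbers $w_nc_{k,n}^2\gamma_k^2k^{ad}$ are at most $Cq_k/Q_n$, and their sum tends to
\[
\frac{(1-q)^2}{f(0)^2}\int_0^1u^{ad-2q}du=\frac{(1-q)^2}{(1+ad-2q)f(0)^2}.
\]
Thus $|V_n-\Sigma|\le CU_n+o(1)$, where $U_n=Q_n^{-1}\sum_{k\le n}q_ke_k^2$.

Let $D_k'=e_k^2-\E[e_k^2|\F_{k-1}]$. By \eqref{second} and \eqref{basic}, for large $k$,
\[
e_k^2\le(1-g_k)e_{k-1}^2+o(\gamma_k)+D_k' .
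\]
Hence $U_n\le o(1)+\sum_kc_{k,n}D_k'$. As $|e_k^2-e_{k-1}^2|\le C|G_k(X_k)|$, the $D_k'$ satisfy \eqref{D} up to a constant. Fix $\eta>0$. By \eqref{coef} and \eqref{freedman}, the event $E_n=\{|V_n-\Sigma|>\eta\}$ has probability at most $2e^{-cw_n}$ for large $n$.

Now fix $u\in\R$ and put $\lambda=uw_n/v_n$. Since $|\lambda c_{k,n}D_k|\le C/v_n$,
\[
0\le\Lambda_n:=\sum_{k=1}^n\log\E[e^{\lambda c_{k,n}D_k}|\F_{k-1}]=\frac{u^2w_n}{2v_n^2}V_n\big(1+O(1/v_n)\big).
\]
We also have $\E e^{\lambda\Psi_n-\Lambda_n}=1$. These two facts, applied to $2u$, give $\E e^{2\lambda\Psi_n}\le e^{Cw_n/v_n^2}$. By the Cauchy--Schwarz inequality, $\E[e^{\lambda\Psi_n}\one_{E_n}]\to0$. Consequently $\E[e^{\lambda\Psi_n-\Lambda_n}\one_{E_n^c}]\to1$. Bounding $\Lambda_n$ from both sides on $E_n^c$ and letting $\eta\to0$, we obtain
\[
\frac{v_n^2}{w_n}\log\E e^{\lambda\Psi_n}\to\frac{u^2\Sigma}2 .
\]
The limit is finite and differentiable in $u$, and its Legendre transform is $J$. The G\"artner--Ellis theorem \cite[Theorem 2.3.6]{Dem98} gives the LDP for $v_n\Psi_n$. \qed

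\subsection{Proof of Theorem~\ref{th:fixed}}\label{s:fixed}

Here $q\le a<1/2$, and the algorithm is regular with $\beta=a$. The constraints on $a$ give $\delta<2a$ and $\delta<1/4+a/2<1/2$. Hence $\delta^2<a$, which is equivalent to $1-\alpha<\delta(\alpha-a)$. Proposition~\ref{pr:polylog}, with $\omega=a$ and $\theta=\gamma\|K^-\|_\infty$, gives the upper bound.

For the lower bound, fix $\eta\in\,]0,1[$ and a large index $i$. Set
\[
\theta'=(1-\eta)\theta,\qquad N=\big\lceil(\delta(1-q+\eta)\log n/\theta')^{1/\delta}\big\rceil .
\]
Since $K$ is continuous, $\PP[G_k(X)\le-\theta'k^{\delta-1}]\ge ck^{-a}$ for $k\ge i$. So the event that $G_k(X_k)\le-\theta'k^{\delta-1}$ for all $i\le k\le N$ has probability at least $e^{-aN\log N+O(N)}$. On this event, $\log\Pi_{i,N}\ge(1-o(1))\theta'N^\delta/\delta$. All the $\Pi_{i,l}$ are nonnegative, so
\[
|W_{i,n}|\ge c\,q_N\Pi_{i,N}/Q_n\ge n^{\eta-o(1)} .
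\]
By \eqref{anti}, the conditional probability of $|\overline r_n-r(0)|>t$ is then at least $\sigma^2/12$ for large $n$. Letting $n\to\infty$ and then $\eta\to0$ completes the proof. \qed

\end{document}
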